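\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{On robustness of discrete time filters\\ via an exchange of trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short self-contained proof is given of the theorem of Kleptsyna and Veretennikov that, for an exponentially recurrent signal, model errors of size $q$ at each step cause a mean filtering error of order $q$, uniformly in time. The proof uses no filter stability result, and it removes the assumption that the observations have small influence.
\end{abstract}

\section{Introduction}

A filter computed from an inexact model makes a new error at each step, and one would like to know that these errors do not accumulate. For uniformly mixing signals this was shown by Le Gland and Oudjane \cite{LGO}, building on the Birkhoff metric method of Atar and Zeitouni \cite{AZ}. Kleptsyna and Veretennikov \cite{KV16} treated signals which are only locally mixing and exponentially recurrent. Their proof writes the error as a telescoping sum and bounds each term by a strengthened form of the forgetting theorem of \cite{KV08}, obtained by going back into the proof of that theorem. It then needs exponential moments of the wrong filter, and for these the likelihood is assumed to be nearly constant in the state variable. Other approaches to forgetting on non-compact spaces are given in \cite{DFMP, Wh}. Two recent robustness results have different hypotheses. Gonz\'alez et al.\ \cite{GACM} obtain a linear bound when the Bayes updates are non-expansive in mean and the combined prediction and update step contracts uniformly. Del Moral and Gerber \cite{DMG} obtain a bound of order $\Delta\ln(1+1/\Delta)$ for local errors of size $\Delta$ when the likelihood confines the filter.

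Here the theorem of \cite{KV16} is proved directly, with no forgetting theorem, no projective metric and no moment bound for the wrong filter. Take two independent trajectories from the exact posterior, and exchange their tails at their last common regeneration. This preserves their joint law. If the tails have length $m$, it changes the density of the wrong posterior by a factor of at most $e^{qm}$, so it remains to show that long tails are rare. By the same symmetry we may assume that the trajectory carrying the wrong density is the one whose tail spends less time outside a large ball. Thus recurrence is needed only for the other trajectory, which, once the observations are averaged out, is distributed as the signal.

The tools have well-known sources. Regeneration is used in the form of Nummelin's splitting \cite{Nu}. The closest earlier arguments are those of Kleptsyna and Veretennikov \cite{KV08} and of Douc, Fort, Moulines and Priouret \cite{DFMP}, who prove forgetting by doubling the chain and counting the steps that both copies make inside a mixing set. Exchanging parts of two independent samples is also the device of van den Berg \cite{vdB} for Gibbs measures. What is added here is the use of the exchange to compare two different models, and its second use to dispose of the recurrence of the wrong one.

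Section \ref{sett} states the result and two lemmata, Section \ref{aux} proves the lemmata, and Section \ref{main} proves the theorem.

\section{Setting and Main Result}\label{sett}

The signal $(X_n)_{n\ge0}$ is a Markov chain in $\bbR^d$ with transition kernel $Q$ and initial law $\mu_0$. Given the signal, the observations $Y_1,Y_2,\ldots\in\bbR^\ell$ are independent, and $Y_j$ has Lebesgue density $\Psi(X_j,\cdot)$, where $\Psi$ is Borel. The wrong model has the same initial law, but a kernel $P$ in place of $Q$ and a density $\Xi$ in place of $\Psi$. The symbol $\bbE$ always refers to the exact model.

\subsection{Main result}

Fix $n$. On the space of trajectories $x=(x_0,\dots,x_n)$ define
\begin{align*}
\Lambda(dx)&=\mu_0(dx_0)\prod_{j=1}^n Q(x_{j-1},dx_j),\\
\Pi(dx)&=\frac1{c_n}\prod_{j=1}^n\Psi(x_j,Y_j)\,\Lambda(dx),\\
\Pi'(dx)&=\frac1{\tilde c_n}\,\mu_0(dx_0)\prod_{j=1}^n P(x_{j-1},dx_j)\,\Xi(x_j,Y_j),
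\end{align*}
where $c_n$ and $\tilde c_n$ make the total masses equal to one. The exact filter $\mu_n$ and the wrong filter $\mu_n'$ are the laws of $x_n$ under $\Pi$ and $\Pi'$ respectively. By Bayes' formula, $\Pi$ is the conditional law of $X=(X_0,\dots,X_n)$ given $Y_1,\dots,Y_n$. Hence, for Borel $F\ge0$,
\begin{equation}\label{tower}
\bbE\int F\,d\Pi=\bbE F(X).
\end{equation}
The constant $c_n$ is the density of $(Y_1,\dots,Y_n)$ at the observed point, so $0<c_n<\infty$ a.s. By (A1) below, the same holds for $\tilde c_n$. We write $\|\sigma\|_{TV}=\sup_{|f|\le1}|\int f\,d\sigma|$ and $B_R=\{u\in\bbR^d:|u|\le R\}$.

\subsection*{Assumptions}

The following are the assumptions of \cite{KV16}.\footnote{We follow the arXiv version and correct the evident misprints in its (A4): the constant in $(0,1)$ is $\rho$, the second kernel is $P$, and the bound by $K$ applies inside the ball. This is the form in which (A4) is used there.} A ratio of kernels means a Radon--Nikodym density in the second variable. Since the Borel $\sigma$-field is countably generated, such densities can be chosen jointly Borel. We modify them on null sets so that their bounds hold everywhere.

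\begin{enumerate}
\item[(A1)] Bounded perturbations:
\[
q:=\ln\sup_{u,u',v,y}\frac{Q(u,du')\Psi(v,y)}{P(u,du')\Xi(v,y)}
+\ln\sup_{u,u',v,y}\frac{P(u,du')\Xi(v,y)}{Q(u,du')\Psi(v,y)}<\infty .
\]

\item[(A2)] Local mixing: for each $R>0$ there is $C_R\in[1,\infty)$ such that
\[
Q(u,A)\le C_R\,Q(v,A)\quad\text{for all } u,v\in B_R \text{ and Borel } A\subset B_R,
\]
and likewise for $P$.

\item[(A3)] Positivity: $\Psi>0$ and $\Xi>0$ everywhere.

\item[(A4)] Exponential recurrence: there are $\rho\in(0,1)$ and $R_0,K,c>0$ such that
\[
\int e^{c|u'|}\,Q(u,du')\le
\begin{cases}\rho\, e^{c|u|}, & |u|\ge R_0,\\ K, & |u|<R_0,\end{cases}
\]
and likewise for $P$.

\item[(A5)] Small influence of observations: for some $\delta>0$ with $(1+\delta)\rho<1$, all ratios $\Psi(u,y)/\Psi(v,y)$ and $\Xi(u,y)/\Xi(v,y)$ are at most $1+\delta$.
\end{enumerate}

Theorem 1 of \cite{KV16} asserts the bound (\ref{bound}) below under (A1)--(A5). We prove it under a subset of these assumptions.

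\begin{Theorem}\label{Thm1}
Suppose that $\int e^{\epsilon|u|}\mu_0(du)<\infty$ for some $\epsilon>0$, that (A1) and (A3) hold, and that the kernel $Q$ satisfies (A2) and (A4). Then
\begin{equation}\label{bound}
\sup_n\,\bbE\|\mu_n'-\mu_n\|_{TV}\le Cq,
\end{equation}
where $C<\infty$ depends only on $Q$ and $\mu_0$.
\end{Theorem}

\begin{Remark}\rm
Dropping (A5) admits Gaussian observation noise, a case left open in \cite{KV16}. For example, let $d=\ell=1$ and
\[
X_{n+1}=X_n/2+\xi_{n+1},\qquad Y_n=h(X_n)+\zeta_n,
\]
with independent noises, where $\xi_n$ has density $\frac12e^{-|u|}$, $\zeta_n$ is standard Gaussian, and $h$ is any Borel function. Let the wrong model have $\Xi=\Psi$ and a drift error bounded by $\eta$. Then (A1) holds with $q\le2\eta$, and $Q$ satisfies (A2) with $C_R=e^R$ and (A4) with $c=1/2$. So Theorem \ref{Thm1} applies, although (A5) fails unless $h$ is constant. We do not address the localisation of (A1) proposed in \cite[Remark 4]{KV16}.
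\end{Remark}

\subsection{Auxiliary results}

For a radius $R$ and $0\le k\le n$, let
\[
N_k(x)=\sum_{j=k}^n 1(|x_j|>R).
\]
The first lemma is a standard consequence of the drift condition and concerns the signal alone.

\begin{Lemma}\label{Le1}
Under the assumptions of Theorem \ref{Thm1} there are $R,s>0$ and $C_0\ge1$, depending only on $Q$ and $\mu_0$, such that for all $0\le k\le n$ and $0<\alpha\le s$,
\[
\bbE\, e^{8\alpha N_k(X)}\le C_0\,e^{\alpha(n-k+1)}.
\]
\end{Lemma}

For a pair of trajectories $(x,z)$, let $T_k$ be the involution which exchanges their tails from time $k$ on:
\[
T_k(x,z)=\big((x_0,\dots,x_{k-1},z_k,\dots,z_n),\ (z_0,\dots,z_{k-1},x_k,\dots,x_n)\big).
\]
In particular, $T_0(x,z)=(z,x)$. The second lemma splits the law of two independent posterior trajectories according to the time of their last common regeneration.

\begin{Lemma}\label{Le2}
Let $Q$ satisfy (A2), let $R>0$, and put $\kappa=C_R^{-4}$. There are Borel functions $a_0,\dots,a_n\ge0$ of $(x,z)$ such that
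\begin{enumerate}
\item[(a)] $a_0+\dots+a_n=1$;
\item[(b)] the measure $M_k(dx,dz)=a_k(x,z)\,\Pi(dx)\Pi(dz)$ is invariant under $T_k$;
\item[(c)] $a_k(x,z)\le\exp\big(-t\,[\,n-k-2N_k(x)-2N_k(z)\,]\big)$ for $0\le t\le\kappa$.
\end{enumerate}
\end{Lemma}

\section{Proofs of auxiliary Lemmata}\label{aux}

{\em Proof of Lemma \ref{Le1}.}
By Jensen's inequality, (A4) remains true for $Q$ when $(c,\rho,K)$ is replaced by $(\theta c,\rho^\theta,K^\theta)$ with $0<\theta\le1$. So we may assume $c\le\epsilon$. The function $V(u)=e^{c|u|}$ satisfies $QV\le\rho V+K$, whence $\bbE V(X_k)\le\int V d\mu_0+K/(1-\rho)$ for all $k$.

Define $s>0$ by $\rho=e^{-8s}$, and put $A=K/(e^s-1)$ and $U=V+A$. Then
\[
QU\le e^{-8s}V+e^sA .
\]
The right side is at most $e^sU$ everywhere. Since $V(u)\to\infty$ as $|u|\to\infty$, it is at most $e^{-7s}U$ outside some ball $B_R$. Thus
\[
e^{8s\,1(|u|>R)}\,QU(u)\le e^s\,U(u)\quad\text{for all } u .
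\]
Apply this with the Markov property at the times $n,n-1,\dots,k$. As $U\ge1$, we get
\[
\bbE\, e^{8sN_k(X)}\le\bbE\big[e^{8sN_k(X)}U(X_{n+1})\big]
\le e^{s(n-k+1)}\,\bbE U(X_k)\le C_0\,e^{s(n-k+1)},
\]
where $C_0=\int Vd\mu_0+K/(1-\rho)+A\ge1$. Jensen's inequality with the power $\alpha/s$ gives the claim for $\alpha\le s$. \qed

\bigskip
\noindent
{\em Proof of Lemma \ref{Le2}.}
Write $B=B_R$ and $\nu=C_R^{-1}Q(0,\cdot\cap B)$. By (A2),
\[
\nu\le Q(u,\cdot\cap B)\le C_R^2\,\nu\quad\text{for } u\in B .
\]
Hence there is a Borel function $p$ with values in $[0,1]$ such that
\begin{equation}\label{split}
p(u,u')\,Q(u,du')=1_B(u)\,\nu(du'),\qquad p\ge C_R^{-2}\ \text{ on } B\times B .
\end{equation}
Put
\[
p_0=1,\qquad p_j=p(x_{j-1},x_j)\,p(z_{j-1},z_j)\quad(1\le j\le n),\qquad
a_k=p_k\prod_{j=k+1}^n(1-p_j).
\]

(a) We have $a_k=\prod_{j=k+1}^n(1-p_j)-\prod_{j=k}^n(1-p_j)$. The sum telescopes to $1$, because $p_0=1$.

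(b) The likelihood $\prod_{j=1}^n\Psi(x_j,Y_j)\Psi(z_j,Y_j)$ is unchanged by $T_k$, and so is each $p_j$ with $j>k$. It therefore suffices to show that $p_k\,\Lambda(dx)\Lambda(dz)$ is invariant. This is clear for $k=0$. For $k\ge1$, (\ref{split}) shows that $p(x_{k-1},x_k)\Lambda(dx)$ is the product of the two finite measures
\[
1_B(x_{k-1})\,\mu_0(dx_0)\prod_{j=1}^{k-1}Q(x_{j-1},dx_j)
\qquad\text{and}\qquad
\nu(dx_k)\prod_{j=k+1}^{n}Q(x_{j-1},dx_j),
\]
one on $(x_0,\dots,x_{k-1})$ and the other on $(x_k,\dots,x_n)$. So $p_k\,\Lambda(dx)\Lambda(dz)$ is a product of four factors, and $T_k$ interchanges two equal ones.

(c) Let $G$ be the number of $j\in\{k+1,\dots,n\}$ for which $x_{j-1},x_j,z_{j-1},z_j$ all lie in $B$. For such $j$ we have $p_j\ge\kappa$, so $a_k\le e^{-\kappa G}\le e^{-tG}$. Each of the points $x_k,\dots,x_n,z_k,\dots,z_n$ that lies outside $B$ excludes at most two values of $j$. Hence $G\ge n-k-2N_k(x)-2N_k(z)$. \qed

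\section{Proof of Theorem \ref{Thm1}}\label{main}

Take $R,s,C_0$ from Lemma \ref{Le1}, and apply Lemma \ref{Le2} with this $R$. Put $\alpha=\min(s,\kappa/2)\le1/2$, and write $m=n-k+1$. In steps 1--3 the observations are fixed.

\medskip
\noindent
{\bf 1.} Let $1/\lambda$ be the first supremum in (A1). Then $\Pi'(dz)=w(z)\Pi(dz)$, where
\[
w(z)=\frac{c_n}{\tilde c_n}\prod_{j=1}^n r_j(z_{j-1},z_j),\qquad
r_j(u,u')=\frac{P(u,du')\,\Xi(u',Y_j)}{Q(u,du')\,\Psi(u',Y_j)}\in[\lambda,\lambda e^q],
\]
and $\int w\,d\Pi=1$. Put $W(x,z)=w(z)$. Passing from $W$ to $W\circ T_k$ changes only the factors $r_j$ with $j\ge k$, and there are at most $m$ of them. So $e^{-qm}W\le W\circ T_k\le e^{qm}W$, and
\begin{equation}\label{cost}
D_k:=|W-W\circ T_k|\le(e^{qm}-1)\,w(z).
\end{equation}

\medskip
\noindent
{\bf 2.} Let $f$ be Borel with $|f|\le1$. The map $T_k$ exchanges $x_n$ and $z_n$, so parts (a) and (b) of Lemma \ref{Le2} give
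\begin{align*}
\int f\,d\mu_n'-\int f\,d\mu_n
&=\iint w(z)\,\big(f(z_n)-f(x_n)\big)\,\Pi(dx)\Pi(dz)\\
&=\sum_{k=0}^n\int W\,\big(f(z_n)-f(x_n)\big)\,dM_k\\
&=\sum_{k=0}^n\int (W-W\circ T_k)\,f(z_n)\,dM_k .
\end{align*}
Therefore
\begin{equation}\label{sum}
\|\mu_n'-\mu_n\|_{TV}\le\sum_{k=0}^n\int D_k\,dM_k .
\end{equation}

\medskip
\noindent
{\bf 3.} The involution $T_k$ preserves both $M_k$ and $D_k$, and it exchanges $N_k(x)$ and $N_k(z)$. So the set $\{N_k(z)\le N_k(x)\}$ carries at least half of $\int D_k\,dM_k$. On this set, Lemma \ref{Le2}(c) with $t=2\alpha$ gives
\[
a_k(x,z)\le e^{8\alpha N_k(x)-2\alpha(m-1)} .
\]
This bound depends only on $x$, while the bound (\ref{cost}) depends only on $z$. Since $\int w\,d\Pi=1$, we obtain
\begin{equation}\label{key}
\int D_k\,dM_k\le 2\,(e^{qm}-1)\,e^{-2\alpha(m-1)}\int e^{8\alpha N_k(x)}\,\Pi(dx).
\end{equation}

\medskip
\noindent
{\bf 4.} By (\ref{tower}) and Lemma \ref{Le1}, the last integral has expectation at most $C_0e^{\alpha m}$. As $e^{2\alpha}\le e$, the bounds (\ref{sum}) and (\ref{key}) yield
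\[
\bbE\|\mu_n'-\mu_n\|_{TV}\le 2eC_0\sum_{m=1}^{n+1}(e^{qm}-1)\,e^{-\alpha m}.
\]
If $q\le\alpha/2$, then $e^{qm}-1\le qm\,e^{\alpha m/2}$, and the sum is at most
\[
q\sum_{m\ge1}m\,e^{-\alpha m/2}=\frac{q}{4\sinh^2(\alpha/4)}\le\frac{4q}{\alpha^2}.
\]
If $q>\alpha/2$, then simply $\|\mu_n'-\mu_n\|_{TV}\le2\le4q/\alpha$. In both cases (\ref{bound}) holds with $C=8eC_0/\alpha^2$. \qed

\end{document}
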